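\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hSig}{\widehat{\Sigma}}
\newcommand{\home}{\widehat{\omega}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ttheta}{\tilde{\theta}}
\newcommand{\tphi}{\tilde{\phi}}
\newcommand{\tbeta}{\tilde{\beta}}
\newcommand{\toP}{\stackrel{i.p.}{\longrightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{\Large ``Double Descent'' in Portfolio Optimization:\\
A Short Proof from One Quadratic Equation}
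\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Yang and Zhang found the limiting out-of-sample Sharpe ratio of the
pseudoinverse mean-variance portfolio in a single factor model, when the
number of assets is proportional to the sample size. We give a short,
self-contained proof of their theorem under the same fourth moment condition.
Every quantity that enters the Sharpe ratio is read from the Taylor
coefficients of one $2\times2$ matrix function of a ridge penalty, and the
limit of this function is determined by a quadratic equation. One calculation
covers both sides of the interpolation threshold, with or without a factor.
No theorem of random matrix theory is assumed. The argument also gives the
limiting prediction loss, and it allows the factor strength to diverge.
\end{abstract}

\noindent{\bf Keywords:} Double Descent, Factor Model, Mean-Variance
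Portfolio, Moore--Penrose Inverse, Sharpe Ratio

\section{Introduction}

The prediction error of a statistical model often peaks when the number of
parameters reaches the number of observations, and then falls again. This
pattern is called ``double descent'' \citep{belkin,hastie}. \citet{lu} showed
that it has a counterpart in mean-variance optimization. An investor estimates
the mean and covariance of $N$ assets from $T$ observations and uses the
pseudoinverse of the sample covariance matrix to form a portfolio. Her
out-of-sample Sharpe ratio collapses as $N/T$ approaches one and recovers
beyond that point. The main theorem of \citet{lu}, their Theorem~3, gives the
limit exactly, in terms of the ratio $N/T$, the best attainable Sharpe ratio
and the strength of a common factor.

The formula fits on one line, but its derivation is long. It writes the sample
covariance matrix as three successive rank-one updates of a noise matrix. For
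$N>T$, each update needs a different pseudoinverse formula of \citet{meyer}.
The factorless model and the two regimes of the factor model are handled
separately, and more than a hundred auxiliary scalars are tracked. The
probabilistic input comes from the law of \citet{mp}, the eigenvector
asymptotics of \citet{bmp} and the central limit theorem of \citet{panzhou}.

This paper gives a proof with no pseudoinverse updates. We add a ridge penalty
$\lambda$, whiten the returns and append a constant coordinate. The sample
mean and the factor then only change the penalty along two fixed directions,
and their effect is found by inverting a $2\times2$ matrix. The terms of order
$\lambda$ and $\lambda^2$ in the answer give the expected return and the risk
of the pseudoinverse portfolio.

\subsection{Contribution and Literature Review}

Our contribution is the proof. For finite factor strength the formulas in
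Section~\ref{sec:results} are those of \citet{lu}, and we know of no other
proof of their theorem. Beyond linear algebra and elementary probability, we
quote only the Efron--Stein inequality. We also make no use of rotational
invariance, which the original argument invokes and which does not hold
exactly for general non-Gaussian noise. Two extensions come at no extra cost.
The noise variables need not be identically distributed, and the factor
strength may diverge at any rate.

The closest related results concern quadratic forms in sample covariance
matrices. \citet{bodnar} express weighted moments of the pseudoinverse through
derivatives at zero of a Stieltjes transform, for deterministic weights and
under $4+\varepsilon$ moments. Our Taylor expansion is an elementary form of
that idea, and \citet{hastie} likewise pass from ridge to ridgeless estimates
in regression. \citet{hong} obtain limits of resolvent forms in a fixed vector
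and in the sample mean, and of the pseudoinverse form in a fixed vector.
\citet{bodnar} and \citet{hong} allow general covariance matrices of bounded
norm. In particular, our intermediate limit \eqref{eq:ridge} is essentially
known for bounded factor strength. \citet{chang} study minimum variance
portfolios and stress that the pseudoinverse portfolio differs from the limit
of ridge portfolios. Appending a constant to the returns is the familiar
intercept of regression; see \citet{britten} and \citet{pav} for portfolio
versions.

We need two facts about random matrices, and we prove both.
Lemma~\ref{lem:iso} is a version of the isotropic Marchenko--Pastur law
\citep{bmp,rubio}, obtained by the standard leave-one-out method.
Lemma~\ref{lem:gap} is a weak form of the lower bound of \citet{baiyin} on the
smallest eigenvalue. Its proof uses the barrier method of \citet{bss} and
\citet{sv}, with a shift and a Cauchy--Schwarz step modeled on \citet{yaskov}.
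\citet{ct} made this method sharp, under weaker assumptions than ours, by
inserting additional ``regularity shifts''. We instead multiply each shift by
a constant smaller than one, which brings the proof under a page.

\subsection{Organization}

Section~\ref{sec:setup} defines the estimator and its performance measures.
Section~\ref{sec:results} states the results, and Section~\ref{sec:explain}
explains where they come from. Section~\ref{sec:conclusion} concludes.
Complete proofs follow the references, in the supplementary material.

\section{Problem Setup}\label{sec:setup}

\subsection{Portfolio optimization model}

Excess returns on $N$ assets have mean $\mu$ and positive definite covariance
matrix $\Sigma$. Among portfolios with standard deviation at most $\sigma$,
expected return is largest at
\[
\omega^*=\frac{\sigma}{\sqrt\theta}\,\Sigma^{-1}\mu,
\qquad \theta=\mu\T\Sigma^{-1}\mu .
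\]
Following \citet{lu}, we call $\sqrt\theta$ the clairvoyant Sharpe ratio.

\subsection{Estimation strategy}

From observations $r_1,\dots,r_T$, form
\[
\hmu=\frac1T\sum_{t=1}^T r_t,\qquad
\hSig=\frac1{T-1}\sum_{t=1}^T(r_t-\hmu)(r_t-\hmu)\T .
\]

\begin{definition}[Pseudoinverse Estimator]
Let $\hSig^+$ be the Moore--Penrose inverse of $\hSig$, and let $\htheta$ be
as in Proposition~\ref{prop:theta}. The estimated portfolio is
$\home=\sigma\,\hSig^+\hmu/\sqrt{\htheta}$.
\end{definition}

On the event $\htheta\le0$, whose probability tends to zero, $\home$ may be
defined arbitrarily.

\subsection{Performance evaluation metrics}

\begin{definition}
The out-of-sample Sharpe ratio and prediction loss of $\home$ are
\[
SR[\home]=\frac{\home\T\mu}{\sqrt{\home\T\Sigma\home}},\qquad
L[\home;\omega^*]=(\home-\omega^*)\T(\Sigma+\mu\mu\T)(\home-\omega^*).
\]
\end{definition}

The loss is the mean squared difference between the returns of $\home$ and
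$\omega^*$ on a new observation, given the sample.

\section{Theoretical Results}\label{sec:results}

All model parameters are deterministic and may depend on $N$. Put
$\rho_T=N/T$.

\subsection{Scenario 1: uncorrelated assets}

\subsubsection{Assumptions}

\begin{description}
\item[A1] (Dimensions). $N,T\to\infty$ and $\rho_T\to\rho\in(0,\infty)$, with
$\rho\ne1$.
\item[A2] (No Factor). $r_t=\mu+y_t$. The $NT$ variables $y_{ti}$ are
independent, with mean zero, variance one and uniformly bounded fourth
moments.
\item[A3] (Scale). $\theta\to\ttheta\in(0,\infty)$.
\end{description}

\subsubsection{Asymptotic results}

\begin{theorem}[Sharpe ratio; Theorem 1 of \citealp{lu}]\label{thm:sr0}
Under A1--A3,
\[
SR[\home]\toP
\begin{cases}
\ttheta\sqrt{\dfrac{1-\rho}{\ttheta+\rho}}, & \rho<1,\\[3ex]
\dfrac{\ttheta}{\rho}\sqrt{\dfrac{\rho-1}{\ttheta+\rho}}, & \rho>1.
\end{cases}
\]
\end{theorem}

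\subsection{Scenario 2: single factor model}

\subsubsection{Assumptions}

\begin{description}
\item[B1] (Dimensions). Assumption A1 holds.
\item[B2] (One Factor). $r_t=b(\mu_f+\sigma_fz_t)+\sigma_\epsilon y_t$, where
$b\in\R^N$, $\sigma_f\ge0$ and $\sigma_\epsilon>0$. All the variables $z_t$
and $y_{ti}$ are independent, with mean zero, variance one and uniformly
bounded fourth moments.
\item[B3] (Scale). $\theta\to\ttheta\in(0,\infty)$, and the factor strength
$\phi=\sigma_f^2\|b\|^2/\sigma_\epsilon^2$ tends to $\tphi\in[0,\infty]$.
\end{description}

Scenario 1 is the case $b=\mu$, $\mu_f=\sigma_\epsilon=1$, $\sigma_f=0$. The
setting of \citet{lu} is that of identically distributed noise and
$\tphi<\infty$.

\subsubsection{Asymptotic results}

The factor enters the limits only through
\[
\kappa=\frac{\rho+\tphi}{1+\tphi}\quad\text{if $\rho>1$ and $\tphi<\infty$},
\qquad \kappa=1\quad\text{otherwise}.
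\]

\begin{theorem}[Sharpe ratio]\label{thm:sr}
Under B1--B3,
\[
SR[\home]\toP
\begin{cases}
\ttheta\sqrt{\dfrac{1-\rho}{\ttheta+\rho}}, & \rho<1,\\[3ex]
\dfrac{\ttheta\sqrt{\rho(\rho-1)}}
{\sqrt{\kappa^4+\ttheta\rho\kappa^2+\ttheta(\rho-\kappa)^2}}, & \rho>1.
\end{cases}
\]
\end{theorem}

For finite $\tphi$ this is Theorem~3 of \citet{lu}, since
$\rho-\kappa=\tphi(\rho-1)/(1+\tphi)$ when $\rho>1$. The next two statements
contain their Propositions 1--3 and Theorems 2 and 4.

\begin{proposition}\label{prop:theta}
Let $\htheta_s=\hmu\T\hSig^+\hmu$. Under B1--B3, $\htheta\toP\ttheta$, where
\[
\htheta=
\begin{cases}
(1-\rho_T)\htheta_s-\rho_T, & \rho_T<1,\\[1ex]
\dfrac{(\phi+\rho_T)^2}{(\phi+1)^2\rho_T}\big[(\rho_T-1)\htheta_s-1\big],
& \rho_T>1.
\end{cases}
\]
\end{proposition}

\begin{theorem}[Mean, variance and prediction loss]\label{thm:loss}
Define
\begin{equation}\label{eq:mv}
(m_*,v_*)=
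\begin{cases}
\left(\dfrac{\ttheta}{1-\rho},\ \dfrac{\ttheta+\rho}{(1-\rho)^3}\right),
& \rho<1,\\[3ex]
\left(\dfrac{\ttheta\rho}{(\rho-1)\kappa^2},\
\dfrac{\rho\,[\kappa^4+\ttheta\rho\kappa^2+\ttheta(\rho-\kappa)^2]}
{(\rho-1)^3\kappa^4}\right), & \rho>1.
\end{cases}
\end{equation}
Under B1--B3, $\home\T\mu\toP\sigma m_*/\sqrt{\ttheta}$,
$\home\T\Sigma\home\toP\sigma^2v_*/\ttheta$, and
\[
L[\home;\omega^*]\toP
\sigma^2\left[\frac{v_*+m_*^2-2(1+\ttheta)m_*}{\ttheta}+1+\ttheta\right].
\]
\end{theorem}

\begin{remark}
If the variances are fixed and every asset has a loading of order one, then
$\phi$ grows like $N$ and $\tphi=\infty$. For $\rho>1$ the limiting Sharpe
ratio is then
\[
\ttheta\left(\ttheta+\frac{1+\ttheta}{\rho(\rho-1)}\right)^{-1/2}.
\]
It increases with $\rho$ and tends to the clairvoyant value $\sqrt{\ttheta}$.
With such a factor, the second ascent never reverses.
\end{remark}

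\section{Explanation: The Effective Ridge Penalty}\label{sec:explain}

For $\lambda>0$, let $k=k(\lambda)$ be the unique positive solution of
\begin{equation}\label{eq:k}
k=\lambda+\frac{\rho k}{1+k},\qquad\text{that is,}\qquad
k=\frac{\lambda+\rho-1+\sqrt{(\lambda+\rho-1)^2+4\lambda}}{2}.
\end{equation}
In a fixed direction, a penalty $\lambda$ on the sample covariance matrix acts
like the larger penalty $k$ on the population covariance matrix. For this
reason $k$ is called the effective or renormalized ridge in the regression
literature \citep[see, e.g.,][]{atanasov}. Since $\rho\ne1$, the formula for
$k$ is smooth at $\lambda=0$, and
\begin{equation}\label{eq:taylor}
\begin{gathered}
k(\lambda)=k_0+k_1\lambda-k_2\lambda^2+O(\lambda^3),\\
k_0=\max(\rho-1,0),\qquad k_1=\frac{\max(1,\rho)}{|1-\rho|},\qquad
k_2=\frac{\rho}{|1-\rho|^3}.
\end{gathered}
\end{equation}
On the sample side, if $\Pi$ projects onto the kernel of $\hSig$, then
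\[
\lambda(\hSig+\lambda I)^{-1}=\Pi+\lambda\hSig^+-\lambda^2(\hSig^+)^2+\cdots.
\]
The proof matches these two expansions. The expected return of the portfolio
comes from the slope $k_1$, and its variance from $k_1^2$ and the curvature
$k_2$. Near $\rho=1$ the Sharpe ratio is therefore of order
$k_1/\sqrt{k_2}\asymp|1-\rho|^{1/2}$, which is the collapse at the threshold.
The constant term explains the role of the factor, because
$\kappa=1+k_0/(1+\tphi)$. Below the threshold $k_0=0$, so the factor is
irrelevant. Above it, a penalty $\rho-1$ remains even at $\lambda=0$, and it
matters less when the variance $1+\tphi$ in the factor direction is large.

\section{Conclusion and Future Work}\label{sec:conclusion}

The limits found by \citet{lu} for the pseudoinverse portfolio follow from the
first three Taylor coefficients of the root of one quadratic equation. This
gives a single proof for both regimes and for every factor strength. It would
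be useful to have an equally short treatment of unequal idiosyncratic
variances, and of the fluctuations of the Sharpe ratio around its limit.

\newpage
\appendix
\numberwithin{equation}{section}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm and $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable.
The abbreviation ``w.h.p.'' means with probability tending to one.

\subsection{Three lemmas}

Call a random vector $a\in\R^n$ \emph{regular} if $\E aa\T=I$ and
\begin{equation}\label{eq:reg}
\|a\T Ma-\Tr M\|_{L^2}\le K\|M\|_F
\quad\text{for every deterministic matrix $M$},
\end{equation}
where $K$ is one fixed constant, independent of the dimension. The vector need
not be centered. Taking $M=xy\T$ gives
\begin{equation}\label{eq:rankone}
\|(x\T a)(y\T a)\|_{L^2}\le(1+K)\|x\|\|y\|.
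\end{equation}

\begin{lemma}[Quadratic forms]\label{lem:reg}
Let $\xi$ have independent coordinates with $\E\xi_i^2=1$ and
$\E\xi_i^4\le K_4$, at most one of which has nonzero mean. If $W$ is
deterministic and $WW\T=I$, then $W\xi$ is regular with
$K=\sqrt{K_4}+\sqrt2$.
\end{lemma}

\begin{proof}
We have $\E\xi\xi\T=I$ and
\[
\xi\T M\xi-\Tr M=\sum_iM_{ii}(\xi_i^2-1)+\sum_{i<j}(M_{ij}+M_{ji})\xi_i\xi_j .
\]
The first sum has independent centered terms, so its $L^2$ norm is at most
$\sqrt{K_4}\|M\|_F$. The variables $\xi_i\xi_j$, $i<j$, are orthonormal: in a
product of two different ones, at least two coordinates occur exactly once,
and one of these is centered. So the second sum has norm at most
$\sqrt2\|M\|_F$. Finally, $W\T MW$ has the same trace and Frobenius norm as
$M$.
\end{proof}

\begin{lemma}[Ridge limit]\label{lem:iso}
Let $a_1,\dots,a_T\in\R^n$ be independent and regular, with $n/T\to\rho$. Fix
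$\lambda>0$ and put $G=(T^{-1}\sum_ta_ta_t\T+\lambda I)^{-1}$. For
deterministic unit vectors $v$,
\[
\lambda\,v\T Gv\toP\frac{k}{1+k},\qquad\text{with $k$ as in \eqref{eq:k}.}
\]
\end{lemma}

\begin{proof}
Define $G_t$ like $G$ but without the $t$th summand, and put
$q_t=a_t\T G_ta_t/T\ge0$. Then $G_t$ is independent of $a_t$ and
$\|G_t\|\le1/\lambda$. The Sherman--Morrison formula gives
\[
Ga_t=\frac{G_ta_t}{1+q_t},\qquad
v\T(G_t-G)v=\frac{(v\T G_ta_t)^2}{T(1+q_t)}.
\]
All bounds below are uniform in $v$ and $t$. By \eqref{eq:rankone},
$\|v\T(G_t-G)v\|_{L^2}=O(1/T)$. The Efron--Stein inequality
\citep[Theorem~3.1]{blm} states that a square-integrable function $g$ of
independent variables satisfies $\Var g\le\sum_t\E(g-g_t)^2$ whenever each
$g_t$ is a function of the variables other than the $t$th. Hence
$\Var(v\T Gv)=O(1/T)$, and it remains to find the mean.

Put $\bar q=\E\Tr G/T$. Summing the last two bounds over an orthonormal basis,
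by the triangle inequality in $L^2$, gives
$\|\Tr G_t/T-\bar q\|_{L^2}=O(T^{-1/2})$. Together with \eqref{eq:reg}, this
gives $\|q_t-\bar q\|_{L^2}=O(T^{-1/2})$. Since
$I-\lambda G=T^{-1}\sum_tGa_ta_t\T$,
\[
1-\lambda\E v\T Gv
=\frac1T\sum_t\E\frac{(v\T G_ta_t)(a_t\T v)}{1+q_t}
=\frac{\E v\T Gv}{1+\bar q}+O(T^{-1/2}).
\]
Here we replaced $q_t$ by $\bar q$ using Cauchy--Schwarz and
\eqref{eq:rankone}, then used $\E a_ta_t\T=I$, and then replaced $G_t$ by $G$.
With $\bar k=\lambda(1+\bar q)$, the equation reads
\[
\lambda\E v\T Gv=\frac{\bar k}{1+\bar k}+O(T^{-1/2}).
\]
Summing over a basis gives $\bar k=\lambda+\rho\bar k/(1+\bar k)+o(1)$. As
$\lambda\le\bar k\le\lambda+n/T$, every limit point of $\bar k$ is a positive
solution of \eqref{eq:k}. Thus $\bar k\to k$.
\end{proof}

\begin{lemma}[Smallest eigenvalue]\label{lem:gap}
Let $a_1,\dots,a_p\in\R^n$ be independent and regular, with $p\to\infty$ and
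$n/p\to\gamma<1$. There is a constant $c>0$ such that
$\sum_ja_ja_j\T\succeq cpI$ w.h.p.
\end{lemma}

\begin{proof}
Choose $\alpha\in(\gamma,1)$, and then $\ell>0$ so large that
$\alpha/(1+\ell)>\gamma/\ell$. Starting from $B_0=(n/\ell)I$, define
$B_j=B_{j-1}+a_ja_j\T-\delta_jI$, where
\[
\eta_j=\|B_{j-1}^{-1}\|_F,\quad
U_j=\frac{a_j\T B_{j-1}^{-2}a_j}{\eta_j^2},\quad
V_j=a_j\T B_{j-1}^{-1}a_j,\quad
\delta_j=\frac{\alpha U_j}{1+V_j+\eta_jU_j}.
\]

We first show by induction that $B_j$ is positive definite and
\begin{equation}\label{eq:potential}
\Tr B_j^{-1}\le\Tr B_{j-1}^{-1}-(1-\alpha)\eta_j^2\delta_j .
\end{equation}
Drop the index $j$ from the scalars. The ordered eigenvalues $s_i$ of
$B_{j-1}+a_ja_j\T$ are at least those of $B_{j-1}$. So
$\sum_is_i^{-2}\le\eta^2$ and $s_i\ge1/\eta>\delta$, which gives $B_j\succ0$.
Moreover,
\[
\sum_i\frac1{s_i}=\Tr B_{j-1}^{-1}-\frac{\eta^2U}{1+V},\qquad
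\sum_i\Big(\frac1{s_i-\delta}-\frac1{s_i}\Big)
\le\frac{\delta\eta^2}{1-\delta\eta}\le\frac{\alpha\eta^2U}{1+V},
\]
where the equality is Sherman--Morrison. Adding these and using
$\delta\le U/(1+V)$ proves \eqref{eq:potential}. Since $\Tr B_0^{-1}=\ell$, it
follows that
\begin{equation}\label{eq:budget}
\eta_j\le\Tr B_{j-1}^{-1}\le\ell,\qquad
\sum_j\eta_j^2\delta_j\le\frac{\ell}{1-\alpha}.
\end{equation}

Next let $\E_j$ denote expectation given $a_1,\dots,a_{j-1}$. Regularity and
$\|B_{j-1}^{-2}\|_F\le\eta_j^2$ give $\E_jU_j=1$, $\E_jU_j^2\le(1+K)^2$ and
$\E_j(V_j-\Tr B_{j-1}^{-1})^2\le K^2\eta_j^2$. Two applications of
Cauchy--Schwarz then give, with $C=(1+K)(1+2K)$,
\[
\E_j\delta_j\ge\frac{\alpha(\E_jU_j)^2}{\E_j[U_j(1+V_j+\eta_jU_j)]}
\ge\frac{\alpha}{1+\ell+C\eta_j}\ge\frac{\alpha}{1+\ell}-C\eta_j .
\]
In particular $\E_j\delta_j\ge\alpha/(1+\ell+C\ell)$. Taking expectations in
\eqref{eq:budget} therefore gives $\sum_j\E\eta_j^2=O(1)$, and so
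$\sum_j\E\eta_j=O(\sqrt p)$. The martingale $\sum_j(\delta_j-\E_j\delta_j)$
has variance $O(p)$, because $0\le\delta_j\le U_j$. Hence
$\sum_j\delta_j\ge\alpha p/(1+\ell)-O_P(\sqrt p)$. Finally, $B_p\succ0$ means
that
\[
\frac1p\,\lambda_{\min}\Big(\sum_ja_ja_j\T\Big)
>\frac1p\sum_j\delta_j-\frac{n}{p\ell}
\ge\frac{\alpha}{1+\ell}-\frac{\gamma}{\ell}-o_P(1).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:sr0}--\ref{thm:loss} and
Proposition \ref{prop:theta}}

Theorem~\ref{thm:sr0} is the case $\phi=0$ of Theorem~\ref{thm:sr}, so we work
under B1--B3. Dividing the returns by $\sigma_\epsilon$ changes none of the
quantities in the statements, so take $\sigma_\epsilon=1$. Put
$u=\mu/\|\mu\|=\pm b/\|b\|$ and absorb the sign into $z_t$. Then
\[
x_t:=r_t-\mu=\sqrt\phi\,z_tu+y_t,\qquad \Sigma=I+\phi uu\T .
\]
Let $\beta=1/(1+\phi)$, with limit $\tbeta\in[0,1]$. Then
$\Sigma^{-1}=I-(1-\beta)uu\T$ and $\kappa=1+\tbeta k_0$. Define
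\[
\bar x=\hmu-\mu,\qquad S=\frac{T-1}{T}\hSig,\qquad
J=\big[\,\bar x,\ \Sigma^{1/2}u\,\big]\in\R^{N\times2}.
\]
Since $\mu=\sqrt\theta\,\Sigma^{1/2}u$, we have
\begin{equation}\label{eq:J}
\mu=J\,(0,\sqrt\theta)\T,\qquad \hmu=J\,(1,\sqrt\theta)\T .
\end{equation}
Finally, whiten the returns and append a constant:
\[
a_t=\begin{pmatrix}-1\\ \Sigma^{-1/2}x_t\end{pmatrix}\in\R^{N+1},\qquad
A=\frac1T\sum_ta_ta_t\T .
\]
The $a_t$ are independent. They are regular by Lemma~\ref{lem:reg}, applied
with $\xi=(-1,z_t,y_t\T)\T$ and
$W=\diag\big(1,\Sigma^{-1/2}[\sqrt\phi\,u,\ I]\big)$.

\medskip
\noindent\textbf{\underline{Step 1: a $2\times2$ limit.}}
For each fixed $\lambda>0$, we claim that
\begin{equation}\label{eq:ridge}
F_T(\lambda):=\lambda J\T(S+\lambda I)^{-1}J\toP
F(\lambda):=\diag\Big(k-\lambda,\ \frac{k}{1+\tbeta k}\Big).
\end{equation}
Put $R=(S+\lambda I)^{-1}$, $D=\diag(1,\Sigma^{1/2})$ and
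$Q=A+\lambda\diag(0,\Sigma^{-1})$. Direct multiplication shows that
\[
DQD=\begin{pmatrix}1&-\bar x\T\\-\bar x&R^{-1}+\bar x\bar x\T\end{pmatrix},
\qquad
(DQD)^{-1}=\begin{pmatrix}1+\bar x\T R\bar x&\bar x\T R\\ R\bar x&R\end{pmatrix}.
\]
In particular $Q$ is positive definite. Let $Z$ be the $(N+1)\times2$ matrix
with orthonormal columns $\binom10$ and $\binom0u$. The second formula gives
\[
\Gamma:=\lambda Z\T Q^{-1}Z=F_T(\lambda)+\diag(\lambda,0).
\]
Put $G=(A+\lambda I)^{-1}$ and $\Gamma_0=\lambda Z\T GZ$. By
Lemma~\ref{lem:iso} and polarization, $\Gamma_0\toP\frac{k}{1+k}I_2$. Now
$G^{-1}-Q=\lambda Z\Delta Z\T$ with $\Delta=\diag(1,1-\beta)$. The identity
$Q^{-1}-G=G(G^{-1}-Q)Q^{-1}$ yields $\Gamma-\Gamma_0=\Gamma_0\Delta\Gamma$,
that is,
\[
\Gamma^{-1}=\Gamma_0^{-1}-\Delta\toP\diag\Big(\frac1k,\ \frac1k+\tbeta\Big).
\]
Inverting proves \eqref{eq:ridge}.

\medskip
\noindent\textbf{\underline{Step 2: a gap above zero.}}
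We claim that there is $c>0$ such that, w.h.p., $S$ has rank $\min(N,T-1)$ and
all its positive eigenvalues are at least $c$.

Suppose $\rho<1$. By Lemma~\ref{lem:gap}, $A\succeq cI$ w.h.p. For
$v\in\R^N$, the vector $h=\binom{v\T\bar x}{\Sigma^{1/2}v}$ satisfies
$h\T a_t=v\T(x_t-\bar x)$. Hence $v\T Sv=h\T Ah\ge c\|h\|^2\ge c\|v\|^2$.

Suppose $\rho>1$. Let $X$ and $Y$ be the $T\times N$ matrices with rows
$x_t\T$ and $y_t\T$. Lemma~\ref{lem:gap}, applied to the columns of $Y$, gives
$YY\T\succeq c_0TI$ w.h.p.\ for some $c_0>0$. Let $P$ be the orthogonal
projection onto $\ker Y$, and take $c_1=(1-1/\rho)/2$ and $\lambda=c_0c_1$.
The positive eigenvalues of $Y\T Y/T$ are at least $c_0$, so
\[
\lambda u\T(Y\T Y/T+\lambda I)^{-1}u\le\|Pu\|^2+c_1 .
\]
By Lemma~\ref{lem:iso}, the left side tends in probability to $k/(1+k)$. This
exceeds $2c_1$, because $k>\rho-1$. Thus $\|Pu\|^2\ge c_1$ w.h.p. For
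$v\in\R^T$, the vector $X\T v$ differs from $Y\T v$ by a multiple of $u$, and
$Y\T v$ is orthogonal to $\ker Y$. Therefore
\[
\|X\T v\|^2\ge\|Y\T v\|^2-(u\T Y\T v)^2\ge\|Pu\|^2\|Y\T v\|^2
\ge c_0c_1T\|v\|^2 .
\]
Let $H$ be the centering projection on $\R^T$, which has rank $T-1$. The
matrix $S=X\T HX/T$ has the same positive eigenvalues as $HXX\T H/T$. The
latter vanishes on $\ker H$ and dominates $c_0c_1H$, which proves the claim.

\medskip
\noindent\textbf{\underline{Step 3: matching coefficients.}}
For $s>0$,
\[
\frac{\lambda}{s+\lambda}
=\frac{\lambda}{s}-\frac{\lambda^2}{s^2}+\frac{\lambda^3}{s^2(s+\lambda)}.
\]
If $s\ge c$, the last term lies between $0$ and $C\lambda^3/(s+1)$, where
$C=(1+c)/c^3$. Let $\Pi$ be the orthogonal projection onto $\ker S$. On the
event of Step~2, the spectral theorem gives
\[
\big\|F_T(\lambda)-J\T\big[\Pi+\lambda S^+-\lambda^2(S^+)^2\big]J\big\|
\le C\lambda^3\|F_T(1)\| .
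\]
Let $C_0+C_1\lambda+C_2\lambda^2$ be the difference between the random
quadratic polynomial in this display and the second-order Taylor polynomial of
$F$ at zero. By \eqref{eq:ridge}, for each fixed $\lambda\in(0,1]$,
\[
\|C_0+C_1\lambda+C_2\lambda^2\|\le C'\lambda^3+o_P(1),
\]
with a constant $C'$ that does not depend on $\lambda$. Each $\lambda^jC_j$ is
a fixed linear combination of the values of this polynomial at $\lambda$,
$\lambda/2$ and $\lambda/3$. Hence $\|C_j\|\le C''\lambda^{3-j}+o_P(1)$ for
$j=0,1,2$. As $\lambda$ is arbitrary, $C_j\toP0$.

By \eqref{eq:taylor} and $\kappa=1+\tbeta k_0$,
\[
\frac{k}{1+\tbeta k}=\frac{k_0}{\kappa}+\frac{k_1}{\kappa^2}\lambda
-\Big(\frac{k_2}{\kappa^2}+\frac{\tbeta k_1^2}{\kappa^3}\Big)\lambda^2
+O(\lambda^3).
\]
Since $\hSig^+=\frac{T-1}{T}S^+$, we conclude that
\begin{equation}\label{eq:limits}
J\T\hSig^+J\toP\diag\Big(k_1-1,\ \frac{k_1}{\kappa^2}\Big),\qquad
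J\T(\hSig^+)^2J\toP
\diag\Big(k_2,\ \frac{k_2}{\kappa^2}+\frac{\tbeta k_1^2}{\kappa^3}\Big).
\end{equation}

\medskip
\noindent\textbf{\underline{Step 4: the formulas.}}
Let $w=\hSig^+\hmu$. By \eqref{eq:J} and \eqref{eq:limits},
\[
\mu\T w\toP\frac{\ttheta k_1}{\kappa^2}=m_*,\qquad
\htheta_s=\hmu\T w\toP k_1-1+\frac{\ttheta k_1}{\kappa^2},
\]
and
\[
w\T\Sigma w=\|w\|^2+\frac{1-\beta}{\theta}(\mu\T w)^2
\toP k_2+\frac{\ttheta k_2}{\kappa^2}
+\frac{\ttheta k_1^2\,[1+\tbeta(\kappa-1)]}{\kappa^4}.
\]
The last limit is the number $v_*$ of \eqref{eq:mv}. Indeed, if $\rho<1$, then
$\kappa=1$ and it equals
$[\rho+\ttheta\rho+\ttheta(1-\rho)]/(1-\rho)^3$. If $\rho>1$, then
$k_1^2=\rho(\rho-1)k_2$ and $\tbeta=(\kappa-1)/(\rho-1)$, so it equals
\[
\frac{k_2}{\kappa^4}
\Big\{\kappa^4+\ttheta\big[\kappa^2+\rho(\rho-1)+\rho(\kappa-1)^2\big]\Big\}
=\frac{k_2}{\kappa^4}
\Big\{\kappa^4+\ttheta\rho\kappa^2+\ttheta(\rho-\kappa)^2\Big\}.
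\]

The limit of $\htheta_s$ is $(\rho+\ttheta)/(1-\rho)$ for $\rho<1$ and
$(1+\ttheta\rho/\kappa^2)/(\rho-1)$ for $\rho>1$. Substituting into the
definition of $\htheta$ proves Proposition~\ref{prop:theta}. In particular,
w.h.p.\ $\home=\sigma w/\sqrt{\htheta}$ is a positive multiple of $w$, and
\[
SR[\home]=\frac{\mu\T w}{\sqrt{w\T\Sigma w}}\toP\frac{m_*}{\sqrt{v_*}} .
\]
This is Theorem~\ref{thm:sr}. The limits of $\home\T\mu$ and
$\home\T\Sigma\home$ in Theorem~\ref{thm:loss} follow in the same way.
Finally, $(\Sigma+\mu\mu\T)\omega^*=\sigma(1+\theta)\mu/\sqrt\theta$, so
\[
L[\home;\omega^*]=\sigma^2\left[\frac{w\T\Sigma w+(\mu\T w)^2}{\htheta}
-\frac{2(1+\theta)\,\mu\T w}{\sqrt{\theta\htheta}}+1+\theta\right],
\]
which has the limit stated in Theorem~\ref{thm:loss}. \qed

\end{document}
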